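# Adaptation Rates and Accuracy of Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate the ordinary sample averages of an adaptive MCMC algorithm can be, given the rate at which its adaptation diminishes. Consider Gaussian random-walk Metropolis on the $d$-dimensional unit cube, with a positive $C^s$ target density, adapting only the proposal scale, at rate $n^{-\alpha}$ with $0<\alpha<1/2$. We prove that the best possible error for $C^s$ integrands is $n^{-1/2-(1-2\alpha)\min(s/d,\,1/2)}$ up to logarithms, and we give an explicit rule which attains it. For finitely many reversible kernels satisfying a Doeblin condition, together with their mixture, we also prove that adaptation can beat the rate $n^{-1/2}$ for a bounded function exactly when it can bias that function's average.

## 1. Introduction.

Markov chain Monte Carlo (MCMC) estimates an expectation $\pi(f)$ by averaging $f$ along a simulated path. An adaptive MCMC algorithm has a family of $\pi$-invariant kernels available, and uses the path so far to decide which one to apply next. The best-known example is due to Haario et al. (2001).

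Roberts and Rosenthal (2007) showed that such an algorithm can converge to the wrong distribution, even if it only switches between two proposal scales. They also showed that, for simultaneously uniformly ergodic kernels, validity is restored once the distance $D_n$ between successive kernels tends to zero in probability. Their theorem requires no rate. They singled out as most interesting the schemes which never stop responding to their own output, and asked which adaptations ought to be used.

Work on efficiency suggests a modest answer. If the parameter settles down and $D_n$ decreases quickly enough, then the algorithm behaves asymptotically like its limiting kernel (Andrieu and Moulines, 2006; Andrieu and Atchadé, 2007). For instance, the central limit theorem of Laitinen and Vihola (2024) assumes that $\sum_{i\le n}D_i=o(\sqrt n)$. In that regime, the most one hopes for is to find the best kernel in the family. For slower decay of $D_n$, the existing bounds treat adaptation only as a source of error.

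In this paper we show that slowly diminishing adaptation can outperform every fixed kernel, and also independent sampling, by a power of $n$. We find the best power for the Gaussian random-walk Metropolis algorithm on the unit cube, with a target density bounded above and away from zero. Only the proposal scale is adapted, within a fixed interval which may be arbitrarily short. Suppose that $\mathbf E D_n\le\epsilon_n$, with $\epsilon_n$ non-increasing.

- If $\epsilon_n=n^{-\alpha}$ with $0<\alpha<1/2$, and the density is $C^s$, then the minimax error for $C^s$ integrands is $n^{-1/2-(1-2\alpha)\min(s/d,\,1/2)}$, up to logarithms (Theorem 9).
- For the same $\epsilon_n$, if the density has $d$ continuous derivatives, then the smallest possible expected discrepancy over boxes is $n^{\alpha-1}$, up to logarithms (Theorem 10).
- With no smoothness assumed, error $o(n^{-1/2})$ for non-constant bounded integrands is attainable if and only if $n\epsilon_n^2\to\infty$ (Theorem 11).

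Given $\{\epsilon_n\}$, a single rule gives all three upper bounds. It knows neither the integrand nor the smoothness, and it needs the unnormalised density only at the states visited. The lower bounds hold even for rules which know $\pi$ completely. Behind the upper bounds is a general inequality for reversible kernels with a uniformly ergodic base kernel, under a non-degeneracy condition which we call steerability (Theorem 8).

Other ways of improving on Monte Carlo error are known. Self-repellent samplers alter the distribution targeted at each step (Doshi et al., 2023; Hu et al., 2026). On finite state spaces, balancing the transition counts gives error close to $1/n$ (Holroyd and Propp, 2010; Ding and Anantharam, 2026). One may also replace the driving random numbers (Chen et al., 2011; Dick et al., 2016), or reweight the output (Oates et al., 2017). The closest result is by Dwivedi et al. (2019), who obtain discrepancy $O(\beta^{-1}n^{-1}\log^{2d+1}n)$ by discarding at most a fraction $\beta$ of an i.i.d. uniform sample. In our setting every step is an ordinary $\pi$-invariant Metropolis step, and no state is discarded or reweighted.

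We borrow the idea of linear feedback from the self-balancing walk of Alweiss et al. (2021), which Dwivedi and Mackey (2024) developed for kernel quadrature. The new difficulty is that a change of scale affects the averages only indirectly, through the unknown solution of a Poisson equation. We use reversibility to estimate this effect from the recent past.

After fixing notation (Section 2) and the main example (Section 3), we prove lower bounds (Section 4). We then introduce steerability (Section 5) and the feedback rule (Section 6), and bound its error (Section 7). We deduce the optimal rates (Section 8), relate them to the bias that adaptation can cause (Section 9), and end with some discussion (Section 10).

## 2. Preliminaries.

Let $\pi$ be a probability distribution on a state space $\mathcal X$. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be a jointly measurable family of Markov kernels, each leaving $\pi$ invariant. An *adaptive algorithm* is a process $(X_n,\Gamma_n)$, adapted to a filtration $\{\mathcal G_n\}$, such that

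$$\mathbf P[X_{n+1}\in A\mid\mathcal G_n]=P_{\Gamma_n}(X_n,A).$$

The filtration may include auxiliary randomness, and the starting state is arbitrary. Following Roberts and Rosenthal (2007), put

$$D_n=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|,$$

where $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. Given a non-increasing sequence $\epsilon_n\in(0,1]$, we say that the algorithm *adapts at rate* $\epsilon_n$ if $\mathbf E D_n\le\epsilon_n$ for all $n\ge1$. Its error is

$$e_n(f)=\frac1n\sum_{i=0}^{n-1}f(X_i)-\pi(f).$$

Test functions are bounded and measurable throughout. We call $g$ *centred* if $\pi(g)=0$, and *non-constant* if $\operatorname{Var}_\pi(g)>0$. We write $\|g\|_\infty=\sup_x|g(x)|$, and $\|g\|_q$ for the norm in $L^q(\pi)$. For a random variable $\xi$ we write $\|\xi\|_{(q)}=(\mathbf E|\xi|^q)^{1/q}$. The letters $c,C$ denote positive constants which may change from line to line.

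We use two standard inequalities for martingale differences $\xi_i$ with conditional variances $v_i$. Burkholder's inequality (Burkholder, 1988) says that, for $q\ge2$,

$$\Big\|\sum\xi_i\Big\|_{(q)}\le q\,\Big\|\sum\xi_i^2\Big\|_{(q/2)}^{1/2}.$$

Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) gives

$$\mathbf E\Big(\sum\xi_i\Big)^4\le C\,\mathbf E\Big(\sum v_i\Big)^2+C\,\mathbf E\sum\xi_i^4.$$

Our lower bounds assume the Doeblin condition

$$P_\gamma(x,\cdot)\ge\delta\,\pi(\cdot)\quad\text{for all }x,\gamma,\text{ and some }\delta>0.\tag{1}$$

It implies that $\|P_\gamma g\|_\infty\le(1-\delta)\|g\|_\infty$ for centred $g$. It also implies that the variance of any function under $P_\gamma(x,\cdot)$ is at least $\delta$ times its variance under $\pi$.

## 3. Running Example.

Let $\mathcal X=[0,1)^d$ and $\pi(dx)\propto h(x)\,dx$, where $h$ is measurable and $0<\inf h\le\sup h<\infty$ on $\mathcal X$. Set $h=0$ outside $\mathcal X$. Let $\mathcal Y=[\sigma_0,\sigma_1]$, with $0<\sigma_0<\sigma_1$, and let $q_\gamma$ be the $N(0,\gamma^2I)$ density.

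From the state $x$, the kernel $P_\gamma$ draws $z\sim q_\gamma$ and moves to $x+z$ with probability

$$r_x(z)=\min\{1,\ h(x+z)/h(x)\}.$$

Otherwise it stays at $x$. Both $q_\gamma(y-x)$ and $r_x(y-x)$ are bounded away from zero for $x,y\in\mathcal X$, so (1) holds. By Roberts and Rosenthal (2007), every algorithm adapting at a rate $\epsilon_n\to0$ therefore converges in distribution to $\pi$.

## 4. Lower Bounds.

We begin with an anti-concentration bound for martingales.

**Lemma 1.** *Let $M$ be the terminal value of a martingale started at zero, with increments bounded by $b$. Suppose its conditional variances sum to at least a constant $V\ge v_0>0$. If $a$ is integrable and measurable with respect to the initial $\sigma$-algebra, then $\mathbf E|a+M|\ge c\sqrt V$, where $c$ depends only on $b$ and $v_0$.*

**Proof.** Stop the martingale when the sum of conditional variances first reaches $V$, and call the result $M'$. That sum then lies in $[V,V+b^2]$. Thus $\mathbf E M'^2\ge V$, and Rosenthal's inequality gives $\mathbf E M'^4\le CV^2$. By Jensen's and Hölder's inequalities,

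$$\mathbf E|M|\ge\mathbf E|M'|\ge(\mathbf E M'^2)^{3/2}(\mathbf E M'^4)^{-1/2}\ge c\sqrt V.$$

Finally, $\mathbf E|a+M|$ is at least $\mathbf E|a|$ and at least $\mathbf E|M|-\mathbf E|a|$. Hence it is at least $\frac12\mathbf E|M|$. ∎

The traditional safe schemes stop adapting at a finite time, or take their parameters from a separate trial chain. The next result covers both. For the latter, put the whole trial chain in $\mathcal G_0$ and take $\tau=0$.

**Proposition 2.** *Assume (1). Suppose that the entire sequence $\{\Gamma_n\}$ is $\mathcal G_\tau$-measurable, for an almost surely finite stopping time $\tau$. Then $\liminf_n\sqrt n\,\mathbf E|e_n(f)|>0$ for every non-constant $f$.*

**Proof.** Choose $t$ with $\mathbf P(\tau\le t)>0$. Work on this event, conditionally on $\mathcal G_t$. Let $g=f-\pi(f)$ and $g_n=0$, and put $g_i=g+P_{\Gamma_i}g_{i+1}$ for $t\le i<n$. These functions are centred and bounded by $\|g\|_\infty/\delta$. Moreover,

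$$\sum_{i=t}^{n-1}g(X_i)=g_t(X_t)+\sum_{i=t}^{n-1}\big[g_{i+1}(X_{i+1})-P_{\Gamma_i}g_{i+1}(X_i)\big].$$

The last sum is a martingale, whose conditional variances are at least $\delta\|g_{i+1}\|_2^2$. Since $\|g\|_2\le\|g_i\|_2+\|g_{i+1}\|_2$, they sum to at least $cn$ for large $n$. Now apply Lemma 1. ∎

For general algorithms, we combine the martingale decomposition of Andrieu and Moulines (2006) with the use of randomly signed bumps, which goes back to Bakhvalov (1959).

**Theorem 3.** *Assume (1). Let $f_1,\dots,f_m$ satisfy $\sum_r|f_r|\le1$ and $\operatorname{Var}_\pi(f_r)\ge v/m$, where $v>0$. For any adaptive algorithm and any integers $m\le k\le n$, there is a deterministic choice of signs such that $f=\sum_r\pm f_r$ satisfies*

$$n\,\mathbf E|e_n(f)|\ \ge\ c\sqrt k-\frac C{\sqrt m}\Big(1+\sum_{i=n-k}^{n-1}\mathbf E D_i\Big).\tag{2}$$

*Here $c$ and $C$ depend only on $\delta$ and $v$.*

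**Proof.** For centred $g$ let $\hat g_\gamma=\sum_{j\ge0}P_\gamma^jg$. Then $\hat g_\gamma-P_\gamma\hat g_\gamma=g$ and $\|\hat g_\gamma\|_\infty\le\|g\|_\infty/\delta$. The identity

$$\hat g_{\gamma'}-\hat g_\gamma=\sum_{j\ge0}P_{\gamma'}^j(P_{\gamma'}-P_\gamma)\hat g_\gamma$$

shows that $\|\hat g_{\Gamma_{i+1}}-\hat g_{\Gamma_i}\|_\infty\le CD_i\|g\|_\infty$.

In the rest of the proof, sums over $i$ run from $n-k$ to $n-1$. We have $\sum_ig(X_i)=M(g)+A(g)$, where

$$M(g)=\sum_i\big[\hat g_{\Gamma_i}(X_{i+1})-P_{\Gamma_i}\hat g_{\Gamma_i}(X_i)\big],\qquad A(g)=\sum_i\big[\hat g_{\Gamma_i}(X_i)-\hat g_{\Gamma_i}(X_{i+1})\big].$$

Summation by parts gives $|A(g)|\le C\|g\|_\infty(1+\sum_iD_i)$, on every path and for all centred $g$ at once.

Let $g_r=f_r-\pi(f_r)$. Every signed sum of the $g_r$ is bounded by 2, and $A$ is linear. Hence

$$\sum_r|A(g_r)|\le C\Big(1+\sum_iD_i\Big).$$

Since $\|\hat g_\gamma\|_2\ge\|g\|_2/2$, the conditional variances of $M(g_r)$ sum to at least $\delta vk/(4m)\ge\delta v/4$. Apply Lemma 1, with $a$ the sum of $g_r$ before time $n-k$, and add over $r$. This gives

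$$\sum_rn\,\mathbf E|e_n(f_r)|\ge c\sqrt{km}-C\Big(1+\sum_i\mathbf E D_i\Big).$$

By Khintchine's inequality and Cauchy–Schwarz, the average of $|\sum_r\pm e_n(f_r)|$ over all signs is at least $cm^{-1/2}\sum_r|e_n(f_r)|$. Taking expectations, some choice of signs satisfies (2). ∎

## 5. Steerability.

For upper bounds we fix a base parameter $\gamma_*$, write $P=P_{\gamma_*}$, and impose two conditions.

(a) [Reversible Mixtures] There are $\pi$-reversible kernels $R_z$, a probability measure $\nu$, and densities $0\le w_\gamma\le W$, all jointly measurable, such that $P_\gamma=\int R_z\,w_\gamma(z)\,\nu(dz)$ and $w_{\gamma_*}\equiv1$.

(b) [Uniform Ergodicity] There are $C_0<\infty$ and $\rho<1$ such that $\|P^n(x,\cdot)-\pi\|\le C_0\rho^n$ for all $x$ and $n$.

Under (a), we simulate a step by drawing $Z_{i+1}\sim w_{\Gamma_i}\nu$ and then $X_{i+1}\sim R_{Z_{i+1}}(X_i,\cdot)$. Since $P$ is self-adjoint, (b) and the spectral theorem give $\|P^ng\|_2\le\rho^n\|g\|_2$ for centred $g$. So $\hat g=\sum_{n\ge0}P^ng$ satisfies $\|\hat g\|_\infty\le C\|g\|_\infty$ and $\|\hat g\|_2\le C\|g\|_2$.

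Fix a probability measure $\lambda$ on $\mathcal Y$, and define

$$(Kg)(\gamma,x)=(P_\gamma-P)\hat g(x).$$

This is the change in the expected future sum of $g$ caused by using $P_\gamma$ once, at the state $x$. It defines a bounded operator from the centred part of $L^2(\pi)$ to $L^2(\lambda\times\pi)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the latter space. Note that $(Kg)(\gamma,\cdot)$ is centred for each $\gamma$.

Our third condition concerns a linear space $\mathcal L$ of bounded centred functions.

(c) [Steerability] There is $\kappa>0$ such that $\|Kg\|\ge\kappa\|g\|_2$ for all $g\in\mathcal L$.

A single scalar parameter can be enough to steer every function.

**Proposition 4.** *The running example satisfies (a), (b) and (c), with $\gamma_*=\sigma_1$, with $\lambda$ uniform on $[\sigma_0,\sigma_1]$, and with $\mathcal L$ the space of all bounded centred functions.*

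**Proof.** Let $R_z$ be the Metropolis kernel which proposes $x+z$ or $x-z$ with equal probability. Take $\nu(dz)=q_{\sigma_1}(z)\,dz$ and $w_\gamma=q_\gamma/q_{\sigma_1}\le(\sigma_1/\sigma_0)^d$. This gives (a), and (1) gives (b).

For (c) we use the following observation twice. If $r\ge0$ is integrable on $\mathbf R^d$, and $\gamma\mapsto\int q_\gamma r$ is almost everywhere constant on $[\sigma_0,\sigma_1]$, then $r=0$ almost everywhere. Indeed, this map is analytic on $(0,\infty)$ and tends to zero at infinity.

Let $a_\gamma(x)=\int q_\gamma r_x$ be the acceptance probability. We first claim that

$$\inf_x\int\big(a_\gamma(x)-a_{\sigma_1}(x)\big)^2\,\lambda(d\gamma)>0.\tag{3}$$

The functions $r_x$ take values in $[0,1]$, vanish outside $[-1,1]^d$, and have integral at least $\inf h/\sup h$. If (3) failed along a sequence $x_n$, a subsequence of $r_{x_n}$ would converge weakly in $L^2(dz)$ to a non-zero $r\ge0$. By bounded convergence, $\int q_\gamma r$ would be almost everywhere constant in $\gamma$. This contradicts the observation.

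Now suppose that (c) fails. Since $\|\hat g\|_2\ge\|g\|_2/2$, there are centred $u_n$ with $\|u_n\|_2=1$ and

$$\int\|(P_\gamma-P)u_n\|_2^2\,\lambda(d\gamma)\to0.\tag{4}$$

Pass to a subsequence converging weakly to some centred $u$. Then $P_\gamma u=Pu$ for almost every $\gamma$. On the other hand,

$$\pi\big(u\,(I-P_\gamma)u\big)=\int q_\gamma r,\qquad r(z)=\tfrac12\int\big(u(x+z)-u(x)\big)^2r_x(z)\,\pi(dx).$$

This $r$ is bounded and has bounded support, so the observation gives $r=0$ almost everywhere. Thus $u$ is constant, and hence zero.

Write $P_\gamma u=T_\gamma u+(1-a_\gamma)u$, where $T_\gamma$ describes the accepted moves. The operator $T_\gamma$ has a bounded integral kernel with respect to $\pi$, so it is compact. Hence $\|T_\gamma u_n\|_2\to0$ for every $\gamma$. By (4) and bounded convergence,

$$\iint(a_\gamma-a_{\sigma_1})^2u_n^2\,d\pi\,\lambda(d\gamma)\to0,$$

which contradicts (3). ∎

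## 6. A Feedback Rule.

Assume (a), (b) and (c). Let $\Phi$ be a bounded map from $\mathcal X$ to a Euclidean space of any finite dimension, with coordinates in $\mathcal L$. We call these coordinates *features*, and write $\phi_\theta=\theta\cdot\Phi$. The rule tries to keep the running sum of $\Phi$ small. In Section 8 we construct centred features without knowing any $\pi$-expectations.

We first describe one *run* of $N$ steps, with a fixed $\epsilon\in(0,1]$. Put

$$\Lambda=N\epsilon^2,\qquad p=\lceil4\log(e+\Lambda)\rceil,\qquad\ell=p^2,\qquad b=2\ell+1,\qquad\zeta=\epsilon/p^{10}.$$

The run has $J=\lfloor N/b\rfloor$ complete blocks of $b$ steps. We use $\Gamma_i=\gamma_*$ except at the times $t=jb+2\ell$, for $0\le j<J$. At such a time we proceed as follows.

1. Draw $\gamma_j\sim\lambda$ independently, and let $H_j=\sum_{i<jb}\Phi(X_i)$.
2. Compute
$$\tilde u_j=-\zeta\,\big(w_{\gamma_j}(Z_t)-1\big)\sum_{k=1}^{\ell}H_j\cdot\Phi(X_{t-k}),$$
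and let $u_j$ be the point of $[-1,1]$ nearest to $\tilde u_j$.
3. With probability $\epsilon(1+u_j)/2$ set $\Gamma_t=\gamma_j$. Otherwise set $\Gamma_t=\gamma_*$.

In the running example, $w_{\gamma_j}(Z_t)$ is computed from the length of the most recently proposed increment. If the recent states have made the imbalance $H_j$ worse, then the rule is less likely to use a scale which favours increments of that length.

The rule looks backwards in order to predict a forward effect. The following identity justifies this. It is a time-reversed form of the likelihood ratio method (Glynn, 1990).

**Lemma 5.** *For a stationary $P$-chain, a centred function $g$, and any $\gamma$,*

$$\mathbf E\Big[\big(w_\gamma(Z_\ell)-1\big)\sum_{k=1}^\ell g(X_{\ell-k})\ \Big|\ X_\ell\Big]=K(g-P^\ell g)(\gamma,X_\ell).$$

**Proof.** Every $R_z$ is reversible, so $(X_\ell,Z_\ell,X_{\ell-1},\dots,X_0)$ has the same law as $(X_0,Z_1,X_1,\dots,X_\ell)$. Also

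$$\mathbf E\big[(w_\gamma(Z_1)-1)\,g(X_k)\mid X_0\big]=(P_\gamma-P)P^{k-1}g(X_0).$$

Sum over $k$, and note that $\sum_{k=1}^\ell P^{k-1}g=\hat g-P^\ell\hat g$. ∎

From here to the end of Section 7, constants depend only on $W,C_0,\rho,\kappa$ and an upper bound for $|\Phi|$. In particular, they do not depend on the number of features. We assume that $\Lambda\ge\Lambda_0$, for a sufficiently large constant $\Lambda_0$. Then $J\ge1$ and $\rho^\ell\le e^{-p}\le\Lambda^{-4}$.

Write $Y_j=X_{jb}$ and $\mathcal F_j=\mathcal G_{jb}$, and set

$$\eta=\epsilon\zeta/2,\qquad\psi_j=\phi_{H_j},\qquad y_j=\zeta W\ell\,\|\psi_j\|_p.$$

For centred $g$, let $S_j(g)=\sum_{i<jb}g(X_i)$. Since $g=\hat g-P\hat g$,

$$S_{j+1}(g)-S_j(g)=G_j(g)+\hat g(Y_j)-\hat g(Y_{j+1}),\tag{5}$$

where

$$G_j(g)=\sum_{i=jb}^{(j+1)b-1}\big[\hat g(X_{i+1})-P\hat g(X_i)\big].$$

Put $\xi_j(g)=G_j(g)-\mathbf E[G_j(g)\mid\mathcal F_j]$.

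**Lemma 6.** *For centred $g$ and $0\le j<J$,*

$$|\xi_j(g)|\le Cb\|g\|_\infty,\qquad|\mathbf E[G_j(g)\mid\mathcal F_j]|\le C\epsilon\|g\|_\infty,\tag{6}$$

$$\big|\mathbf E[G_j(g)\mid\mathcal F_j]+\eta\langle Kg,K\psi_j\rangle\big|\le C\epsilon\,(e^{-p}+y_j^p)\,\|g\|_\infty.\tag{7}$$

*If $j\ge1$, then also*

$$\mathbf E[\xi_j(g)^2\mid\mathcal F_{j-1}]\le Cb\,\big(\|g\|_2^2+e^{-p}\|g\|_\infty^2\big).\tag{8}$$

**Proof.** Only the last term of $G_j(g)$ can have non-zero conditional mean. With $t=jb+2\ell$, this gives

$$\mathbf E[G_j(g)\mid\mathcal F_j]=\tfrac\epsilon2\,\mathbf E\big[(1+u_j)\,Kg(\gamma_j,X_t)\mid\mathcal F_j\big].$$

Both parts of (6) follow, since $\|\hat g\|_\infty\le C\|g\|_\infty$.

Given $\mathcal F_j$, the state $X_{t-\ell}$ has law $P^\ell(Y_j,\cdot)$, and the next $\ell$ steps use $P$. Replace this law by $\pi$, keeping $H_j$ fixed. The right side changes by at most $C\epsilon\rho^\ell\|g\|_\infty$. The term not involving $u_j$ now vanishes, because $Kg(\gamma,\cdot)$ is centred.

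Under this stationary law, Minkowski's inequality gives $\|\tilde u_j\|_{(p)}\le y_j$. Since $|u_j-\tilde u_j|\le|\tilde u_j|^p$, replacing $u_j$ by $\tilde u_j$ costs at most $C\epsilon y_j^p\|g\|_\infty$. By Lemma 5, what remains is

$$-\eta\,\langle Kg,\ K(\psi_j-P^\ell\psi_j)\rangle.$$

The part involving $P^\ell\psi_j$ is at most $C\epsilon\rho^\ell y_j\|g\|_\infty$ in absolute value, and $y_j\le1+y_j^p$. This proves (7).

Finally, $P_\gamma\le WP$ for all $\gamma$. So, given $\mathcal F_{j-1}$, the law of the path through blocks $j-1$ and $j$ is at most $W^2$ times that of a $P$-chain. For a $P$-chain, the terms of $G_j(g)$ are martingale differences. Therefore

$$\mathbf E[\xi_j(g)^2\mid\mathcal F_{j-1}]\le\mathbf E[G_j(g)^2\mid\mathcal F_{j-1}]\le W^2\sum_{k=1}^bP^{b+k}(\hat g^2)(Y_{j-1}),$$

and (8) follows from (b). ∎

## 7. Error of the Feedback Rule.

By (7), the feedback is nearly linear while $y_j$ is small. We solve the resulting linear recursion by letting it act on the test function.

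Define $B\theta=K\phi_\theta$, and let $Tg=\phi_{B^*Kg}$, where $B^*$ is the adjoint of $B$. Then $T$ maps $\mathcal L$ into itself, and

$$\langle Kg,K\psi_j\rangle=(B^*Kg)\cdot H_j=S_j(Tg).\tag{9}$$

We have $\|B\|\le C$ and $\eta\le p^{-10}$, so we may assume that $\eta\|B\|^2\le1$. For $g\in\mathcal L$, put

$$g_k=(I-\eta T)^kg,\qquad\omega(g)=\|g\|_\infty+\sum_{k<J}\|g_{k+1}-g_k\|_\infty.$$

Note that $\|g_k\|_\infty\le\omega(g)$ for $k\le J$.

**Lemma 7.** *For every $g\in\mathcal L$,*

$$\|g_k\|_2\le C\|g\|_2,\qquad\omega(g)\le\|g\|_\infty+C\sqrt{\eta N}\,\|g\|_2\le C\sqrt\Lambda\,\|g\|_\infty.\tag{10}$$

*If $g=\phi_\theta$, then also*

$$\|g_k\|_\infty\le C|\theta|,\qquad\sum_{k\ge0}\|g_k\|_2^2\le C|\theta|^2/\eta,\qquad\omega(g)\le Cp\,|\theta|/\epsilon.\tag{11}$$

**Proof.** Since $KT=BB^*K$, we have $Kg_k=(I-\eta BB^*)^kKg$. Hence $\|Kg_k\|\le\|Kg\|$, and (c) gives the first bound.

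Next we use the spectral theorem and the inequality $x(1-x)^n\le1/(n+1)$ on $[0,1]$. These give

$$\|g_{k+1}-g_k\|_\infty\le C\eta\,\big|B^*(I-\eta BB^*)^kKg\big|\le C\sqrt{\eta/(k+1)}\,\|g\|_2.$$

Summing over $k<J$, and using $\eta N\le\Lambda$, proves (10).

If $g=\phi_\theta$, then $g_k=\phi_{\theta_k}$ with $\theta_k=(I-\eta B^*B)^k\theta$. In particular $|\theta_k|\le|\theta|$. For each eigenvalue $\mu$ of $B^*B$ we have $\sum_k\mu(1-\eta\mu)^{2k}\le1/\eta$. So by (c),

$$\kappa^2\sum_k\|g_k\|_2^2\le\sum_k\|B\theta_k\|^2\le|\theta|^2/\eta.$$

Lastly, $|\theta_{k+1}-\theta_k|\le|\theta|/(k+1)$, and $1+\log N=1+\log\Lambda+2\log(1/\epsilon)\le Cp/\epsilon$. This proves (11). ∎

We can now prove our general bound. Its first term is of the size one would get by subtracting $\phi_\theta$ as a control variate. However, the algorithm is never told $g$ or $\theta$, and it subtracts nothing.

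**Theorem 8.** *Assume (a), (b) and (c), and let $N\epsilon^2\ge\Lambda_0$. For a run started at any state, and any $n\le N$, the following hold.*

*(i) For every $g\in\mathcal L$ and every $\theta$,*

$$\Big\|\sum_{i<n}g(X_i)\Big\|_{(2)}\le C\sqrt N\,\|g-\phi_\theta\|_2+\frac{Cp^7}{\epsilon}\big(|\theta|+\|g\|_\infty\big).$$

*(ii) For every finite set $\Theta$ of vectors,*

$$\Big\|\max_{\theta\in\Theta}\Big|\sum_{i<n}\phi_\theta(X_i)\Big|\,\Big\|_{(2)}\le\frac{Cp^7}{\epsilon}\,(\#\Theta)^{1/p}\max_{\theta\in\Theta}|\theta|.$$

**Proof.** An incomplete block contributes at most $b\|g\|_\infty$, and $b\le3p^2$. It therefore suffices to bound $S_j(g)$ for $j\le J$.

*Step 1: the linear part.* By (5), (7) and (9), the sum $S_{j+1}(g)$ equals

$$S_j\big((I-\eta T)g\big)+\xi_j(g)+\hat g(Y_j)-\hat g(Y_{j+1}),$$

up to an error bounded by the right side of (7). Define

$$U_j(g)=\sum_{i<j}\xi_i(g_{j-1-i})+\sum_{i<j}\big[\hat g_{j-1-i}(Y_i)-\hat g_{j-1-i}(Y_{i+1})\big].\tag{12}$$

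Iterating the recursion and using (10), we obtain

$$|S_j(g)-U_j(g)|\le C\epsilon\sqrt\Lambda\,\|g\|_\infty\sum_{i<j}(e^{-p}+y_i^p).\tag{13}$$

The functions $g_k$ are deterministic, so the first sum in (12) is a sum of martingale differences. By summation by parts, the second is at most $C\omega(g)$ in absolute value.

Use (6) for $i=0$, and (8) and (10) for $i\ge1$. This gives

$$\mathbf E\,U_j(g)^2\le C\big[b^2\omega(g)^2+N\|g\|_2^2+Ne^{-p}\omega(g)^2\big].$$

Now $b^2\eta\le C$ and $N\Lambda e^{-p}\le\epsilon^{-2}$. So (10) yields

$$\|U_j(g)\|_{(2)}\le C\sqrt N\,\|g\|_2+Cp^2\|g\|_\infty/\epsilon,\qquad g\in\mathcal L.\tag{14}$$

*Step 2: high moments for features.* Take $g=\phi_\theta$ with $|\theta|\le1$, and abbreviate $\xi_i=\xi_i(g_{j-1-i})$. By (6) and (11), $|\xi_i|\le\beta$, where $\beta=Cb$. By (8) and (11), for $i\ge1$ we have $\mathbf E[\xi_i^2\mid\mathcal F_{i-1}]\le v_i$, where the $v_i$ are deterministic and

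$$V:=\sum_iv_i\le C\,(b/\eta+Ne^{-p})\le Cp^{12}/\epsilon^2.$$

Let $Q$ be the sum of $\xi_i^2$ over the odd $i$, or over the even $i\ge2$. The variable $\xi_{i-2}$ is $\mathcal F_{i-1}$-measurable, and $e^x\le1+2x$ on $[0,1]$. Successive conditioning thus gives $\mathbf E\exp(Q/\beta^2)\le\exp(2V/\beta^2)$, and so

$$\mathbf P(Q>2V+t\beta^2)\le e^{-t},\qquad t\ge0.$$

It follows that $\|\sum_i\xi_i^2\|_{(p/2)}\le C(V+p\beta^2)\le Cp^{12}/\epsilon^2$. Burkholder's inequality and the last bound in (11) now give

$$\|U_j(\phi_\theta)\|_{(p)}\le Cp^7|\theta|/\epsilon.\tag{15}$$

*Step 3: the non-linear part.* Observe that $\psi_j(x)=H_j\cdot\Phi(x)=S_j(\phi_{\Phi(x)})$. The linear counterpart of $y_j$ is therefore

$$z_j=\zeta W\ell\,\Big(\int|U_j(\phi_{\Phi(x)})|^p\,\pi(dx)\Big)^{1/p}.$$

By Fubini's theorem and (15), $\|z_j\|_{(p)}\le C\zeta\ell p^7/\epsilon=C/p$. For large $\Lambda_0$ this gives $\mathbf E(2z_j)^p\le e^{-2p}$. By Markov's inequality, the event

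$$E=\Big\{\sum_{j<J}(2z_j)^p\le Je^{-p}\Big\}$$

has $\mathbf P(E^c)\le e^{-p}\le\Lambda^{-4}$.

We claim that on $E$ we have $y_j\le z_j+1/(2e)$ for all $j<J$. Suppose this holds for all $i<j$. Then $y_i^p\le(2z_i)^p+e^{-p}$ for those $i$, so

$$\sum_{i<j}(e^{-p}+y_i^p)\le3Je^{-p}.\tag{16}$$

Apply (13) to $\phi_{\Phi(x)}$, and take the norm in $L^p(\pi)$. Since $\zeta\ell\epsilon J\le\Lambda$, we get $y_j\le z_j+C\Lambda^{3/2}e^{-p}$. For large $\Lambda_0$ the last term is at most $1/(2e)$, and the claim follows by induction.

Thus (16) holds on $E$ for all $j\le J$. Since $\epsilon J\le\Lambda/\epsilon$, inequality (13) becomes

$$|S_j(g)-U_j(g)|\le C\|g\|_\infty/\epsilon\quad\text{on }E.\tag{17}$$

*Step 4: conclusion.* By (5), (6) and Burkholder's inequality, we have the crude bound

$$\|S_j(g)\|_{(p)}\le C\,(pb\sqrt J+\epsilon J+1)\,\|g\|_\infty\le Cp^2\Lambda\,\|g\|_\infty/\epsilon.\tag{18}$$

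Since $p\ge4$, Hölder's inequality gives, for any random variable $\xi$,

$$\|\xi\mathbf 1_{E^c}\|_{(2)}\le\|\xi\|_{(4)}\,\mathbf P(E^c)^{1/4}\le\|\xi\|_{(p)}/\Lambda.\tag{19}$$

For (i), write $U_j(g)=U_j(g-\phi_\theta)+U_j(\phi_\theta)$. Use (14), (15) and (17) on $E$, and use (18) and (19) on $E^c$.

For (ii), recall that the $p$-norm of a maximum over $\Theta$ is at most $(\#\Theta)^{1/p}$ times the largest individual $p$-norm. Apply this to (15) and to (18), and finish with (17) and (19) as before. ∎

## 8. Optimal Rates.

We return to the running example. For $N=2^L$, let $\Psi_N(x)$ be the vector with the following coordinates.

- The functions $c_k\cos(k\cdot x)$ and $c_k\sin(k\cdot x)$, for $k\in\mathbf Z^d$ with $|k|\le N^{1/d}$. Here $c_k=(2+|k|)^{-d/2}/\log(2+|k|)$.
- The functions $\mathbf 1_I(x)/\prod_{i=1}^d(1+k_i)$, for each half-open dyadic box $I\subseteq\mathcal X$ with side lengths $2^{-k_1},\dots,2^{-k_d}$, where all $k_i\le L$.

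Each point lies in exactly one dyadic box of each shape, and $\sum_kc_k^2<\infty$. Hence $|\Psi_N|$ is bounded uniformly in $N$. Define

$$\Phi_N(x)=\frac{\Psi_N(x)-\int_{\mathcal X}\Psi_N(y)\,dy}{h(x)}.$$

These features are uniformly bounded. They are centred whatever the normalising constant of $h$ may be, by the identity behind reciprocal importance sampling (Gelfand and Dey, 1994). The integrals in the numerator are elementary, and $h(X_i)$ is already known from the Metropolis step.

The *feedback algorithm* with rate $\epsilon_n$ takes its first step using $P$. Then, for $N=1,2,4,\dots$, it performs one run over the times $N\le i<2N$, with features $\Phi_N$ and with $\epsilon=\epsilon_{2N}$. Each run starts at the state where the previous one ended, with its feature sum reset to zero.

The parameter can leave $\gamma_*$ only at isolated times within a run, and it does so with probability at most $\epsilon_{2N}$. So the algorithm does adapt at rate $\epsilon_n$. If $n\epsilon_n^2\to\infty$, then by Proposition 4, Theorem 8 applies to all but finitely many runs, with the same constants. The remaining runs contribute $O(\|f\|_\infty/n)$ to $e_n(f)$.

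For $s>0$, let $C^s$ be the Hölder space on $[0,1]^d$. Its members have bounded derivatives up to order $\lceil s\rceil-1$, and those of top order are Hölder continuous with exponent $s-\lceil s\rceil+1$. Let $\mathcal B_s$ be its unit ball. In the next two theorems, constants may depend on $h,d,\sigma_0,\sigma_1,\alpha$ and $s$.

**Theorem 9.** *In the running example, suppose that $h\in C^s$ and $0<\alpha<1/2$. Put*

$$\chi=\tfrac12+(1-2\alpha)\min\big(s/d,\ \tfrac12\big).$$

*Then for all large $n$:*

*(i) the feedback algorithm with rate $n^{-\alpha}$ satisfies $\sup_{f\in\mathcal B_s}\|e_n(f)\|_{(2)}\le Cn^{-\chi}\log^9n$; and*

*(ii) every algorithm adapting at rate $n^{-\alpha}$ satisfies $\sup_{f\in\mathcal B_s}\mathbf E|e_n(f)|\ge cn^{-\chi}$.*

**Proof.** (i) Let $g=f-\pi(f)$ and $F=gh$. Then $\int_{\mathcal X}F=0$ and $\|F\|_{C^s}\le C$. Extend $F$ to the standard torus of side $2\pi$, with $C^s$ norm at most $C$. By Jackson's theorem, its Fourier coefficients satisfy

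$$\sum_{|k|>r}|F_k|^2\le Cr^{-2s},\qquad r\ge1.$$

Consider one run, and take $r=\Lambda^{1/d}\le N^{1/d}$. Choose $\theta$ so that $\theta\cdot\Psi_N$ is the Fourier sum of $F$ over $|k|\le r$. Since $F$ has integral zero and $h$ is bounded below, $\|g-\phi_\theta\|_2\le Cr^{-s}$. Grouping the frequencies into dyadic shells gives

$$|\theta|^2\le C\sum_{|k|\le r}|F_k|^2/c_k^2\le C\log^3(2+r)\,\max(1,\ r^{d-2s}).$$

Now $1/\epsilon=\sqrt{N/\Lambda}$, and $\Lambda$ is of order $N^{1-2\alpha}$. By Theorem 8(i), the sum of $g$ over any initial part of the run has root mean square at most

$$Cp^9\sqrt N\,\Lambda^{-\min(s/d,\,1/2)}\le CN^{1-\chi}\log^9N.$$

Since $1-\chi\ge\alpha>0$, adding these bounds over the runs with $N\le n$ proves (i).

(ii) First fix any non-constant $f$ with $\|f\|_\infty\le1$. Apply Theorem 3 with $m=1$ and $k=\lfloor c_1n^{2\alpha}\rfloor$. For large $n$ we have $k\le n/2$, so the right side of (2) is at least $c\sqrt k-C(1+2kn^{-\alpha})$. Taking $c_1$ small gives

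$$\mathbf E|e_n(f)|\ge c(f)\,n^{\alpha-1}\quad\text{for all large }n.\tag{20}$$

This settles the case $s\ge d/2$.

For $s<d/2$, let $m$ be the smallest $d$-th power of an integer with $m\ge C_1n^{1-2\alpha}$. Divide $\mathcal X$ into $m$ equal cubes. Fix a non-zero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Let $f_r$ be its copy on the $r$-th cube, rescaled in space only. Then $\sum_r|f_r|\le1$ and $\operatorname{Var}_\pi(f_r)\ge v/m$, with $v>0$ independent of $m$.

Take $k=\lfloor n/2\rfloor$, which exceeds $m$ for large $n$. The sum of the $\mathbf E D_i$ in (2) is at most $n^{1-\alpha}$. So if $C_1$ is large enough, Theorem 3 provides $f=\sum_r\pm f_r$ with $\mathbf E|e_n(f)|\ge cn^{-1/2}$. This function has $\|f\|_{C^s}\le Cm^{s/d}$, and dividing by its norm completes the proof. ∎

**Remark.** No randomised quadrature using $n$ function values has worst-case error of smaller order than $n^{-1/2-s/d}$ on $\mathcal B_s$ (Bakhvalov, 1959). For $s\le d/2$, the exponent $\chi$ tends to this limiting exponent as $\alpha\to0$.

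The same algorithm spreads its states evenly over all boxes at once. Let $\operatorname{Disc}_n=\sup_A|e_n(\mathbf 1_A)|$, where $A$ ranges over the axis-parallel boxes in $\mathcal X$.

**Theorem 10.** *In the running example, suppose that $h$ has $d$ continuous derivatives on $[0,1]^d$, and let $0<\alpha<1/2$. For all large $n$, the feedback algorithm with rate $n^{-\alpha}$ satisfies*

$$\mathbf E\operatorname{Disc}_n\le Cn^{\alpha-1}(\log n)^{7+3d/2},$$

*while every algorithm adapting at that rate has $\mathbf E\operatorname{Disc}_n\ge cn^{\alpha-1}$.*

**Proof.** The lower bound is (20), applied to one box.

For the upper bound, consider an initial part of a run of length $N=2^L$. With sums taken over that part, define the signed measure

$$\mu=\sum_i\frac{\delta_{X_i}}{h(X_i)}-\Big(\sum_i\frac1{h(X_i)}\Big)\operatorname{Leb}.$$

Call a half-open box in $\mathcal X$ a *grid box* if its corners lie in $N^{-1}\mathbf Z^d$. There are at most $N^{2d}$ non-empty grid boxes. Each such box $A$ is a disjoint union of at most $(2L+2)^d$ of our dyadic boxes. So $\mathbf 1_A=\theta\cdot\Psi_N$ with $|\theta|\le C(L+1)^{3d/2}$, and then $\mu(A)=\sum_i\phi_\theta(X_i)$.

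Since $p$ is of order $\log N$, Theorem 8(ii) bounds the expected maximum of $|\mu(A)|$ over grid boxes by $CN^\alpha(\log N)^{7+3d/2}$. Any other box lies between two grid boxes whose volumes differ by $O(1/N)$. The atoms of $\mu$ are positive, and its Lebesgue part has density $O(N)$. Hence the same bound holds for $\mathbf E\sup_A|\mu(A)|$, taken over all boxes.

Now apply the fundamental theorem of calculus to $h$ in each coordinate. This writes $h\mathbf 1_A$ as a signed mixture of indicators of boxes, with total mass at most $C$. Therefore $|\mu(h\mathbf 1_A)|\le C\sup_{A'}|\mu(A')|$. Finally,

$$\sum_i\big[\mathbf 1_A(X_i)-\pi(A)\big]=\mu(h\mathbf 1_A)-\pi(A)\,\mu(h).$$

Adding over the runs gives the result. ∎

The logarithms in Theorem 8 involve only $N\epsilon^2$. For this reason we can locate the onset of the effect exactly.

**Theorem 11.** *In the running example, let $\epsilon_n\in(0,1]$ be non-increasing.*

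*(i) If $n\epsilon_n^2\to\infty$, then the feedback algorithm with rate $\epsilon_n$ has $n\,\mathbf E[e_n(f)^2]\to0$ for every bounded $f$.*

*(ii) Otherwise, every algorithm adapting at rate $\epsilon_n$ has $\limsup_n\sqrt n\,\mathbf E|e_n(f)|>0$ for every bounded non-constant $f$.*

**Proof.** (i) Let $g=f-\pi(f)$. The function $gh$ has integral zero, so it is a limit in $L^2(dx)$ of dyadic step functions with integral zero. Each of these equals $h\phi_\theta$ for all large $N$, with $|\theta|$ independent of $N$.

Since $p^7/(\epsilon\sqrt N)=p^7/\sqrt\Lambda\to0$, Theorem 8(i) shows that the sum of $g$ over an initial part of a run has root mean square $o(\sqrt N)$, uniformly over the initial parts. Adding over the runs gives $o(\sqrt n)$.

(ii) There are $n_j\to\infty$ with $\epsilon_{n_j}\le C_1/\sqrt{n_j}$. Rescale $f$, and apply Theorem 3 with $m=1$, $k=\lfloor c_1n_j\rfloor$ and $n=n_j+k$. The right side of (2) is at least $c\sqrt k-C(1+C_1k/\sqrt{n_j})$. For small $c_1$ and large $j$, this is at least $c'\sqrt n$. ∎

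## 9. Relation to Bias.

The feedback rule exploits the mechanism behind the counter-examples to adaptive MCMC. For finite families, we now show that the two phenomena always occur together.

**Theorem 12.** *Let $P_1,\dots,P_k$ be $\pi$-reversible kernels satisfying (1). Let the family consist of these kernels and their average $P_0$. For each bounded non-constant $f$, exactly one of the following holds.*

*(i) For every adaptive algorithm, with or without diminishing adaptation, $\mathbf E|e_n(f)|$ is of exact order $n^{-1/2}$.*

*(ii) For some adaptive algorithm, $e_n(f)$ does not tend to zero in probability. Moreover, for every $\alpha\in(0,1/2)$, some algorithm adapting at rate $n^{-\alpha}$ has $\|e_n(f)\|_{(2)}=O(n^{\alpha-1}\log^7n)$.*

**Proof.** Conditions (a) and (b) hold with $P=P_0$, with $\nu$ uniform on $\{1,\dots,k\}$, and with $R_z=P_z$. Let $g=f-\pi(f)$.

Suppose first that $Kg(\gamma,\cdot)=0$ outside a $\pi$-null set $A$, for every $\gamma$. Add to $A$ the states from which some kernel can enter it with positive probability, and repeat this countably often. By invariance of $\pi$ the enlarged set is still null, and it cannot be entered from outside. By (1), any adaptive algorithm spends an expected time of at most $1/\delta$ in it. Hence

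$$n\,e_n(f)=\sum_{i<n}\big[\hat g(X_{i+1})-P_{\Gamma_i}\hat g(X_i)\big]+\hat g(X_0)-\hat g(X_n)+\sum_{i<n}Kg(\Gamma_i,X_i)$$

is a martingale plus terms of bounded mean absolute value. The martingale has bounded increments, with conditional variances at least $\delta\|\hat g\|_2^2$. Lemma 1 and Cauchy–Schwarz give (i).

Otherwise, fix $\gamma$ with $Kg(\gamma,\cdot)\ne0$ in $L^2(\pi)$. This function is centred, so its positive part has mean $a>0$. Use blocks of a fixed length $b$. Apply $P_\gamma$ at the last step of a block if $Kg(\gamma,\cdot)$ is positive at the current state, and apply $P_0$ in all other cases.

For large $b$, condition (b) shows that each block adds at least $a/2$ to the expectation of the last sum in the display. So $\liminf_n\mathbf E\,e_n(f)\ge a/(2b)$. As $e_n(f)$ is bounded, it cannot tend to zero in probability.

Finally, (c) holds with $\lambda$ the point mass at $\gamma$ and with $\mathcal L$ the span of $g$. Join runs together as in Section 8, using the single feature $\Phi=g$. Theorem 8(i) with $\theta=1$ gives the rest of (ii). ∎

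**Remark.** The algorithms in part (ii) use $\pi(f)$. So Theorem 12 describes what adaptation is able to do, and does not itself give a method of estimation. The algorithm of Section 8 uses no such knowledge.

## 10. Discussion.

Diminishing adaptation is usually imposed in order to make the effect of adaptation negligible. We have seen that the amount of adaptation also sets the accuracy which can be reached. In the running example, adaptation at rate $\epsilon$ is worth roughly $n\epsilon^2$ control variates, up to logarithms. Finite adaptation, and adaptation from a trial chain, cannot improve on the order $n^{-1/2}$ (Proposition 2). Thus the dependent, never-ending schemes emphasised by Roberts and Rosenthal (2007) are strictly more powerful than these safe ones.

Our results have limitations. The sharp rates are proved on a cube, for densities bounded above and away from zero, and Theorem 8 needs a uniformly ergodic base kernel. The constant $\kappa$ in Proposition 4 comes from a compactness argument, and we have not optimised the logarithms. We therefore make no claim about performance at practical run lengths. Theorem 9(ii) also shows that, for fixed Hölder smoothness, the gain in the exponent must be small in high dimension.

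We have measured cost in iterations, each of which needs one evaluation of $h$. The trigonometric features add $O(n)$ arithmetic operations at iteration $n$. Theorems 10 and 11 need only the dyadic features, which can be maintained with $O(\log^dn)$ table operations per iteration.

Two questions seem most natural. The first is how $\kappa$ depends on the dimension for standard samplers. The second concerns light-tailed targets on $\mathbf R^d$. For a Gaussian target, the acceptance probability tends to $1/2$ in the tails at every scale, so (3) fails. We do not know whether adapting the scale within a bounded interval gives the same rates there.

## REFERENCES

R. Alweiss, Y.P. Liu, and M. Sawhney (2021), Discrepancy minimization via a self-balancing walk. Proc. 53rd ACM Symp. Theory of Computing, 14–20.

C. Andrieu and Y.F. Atchadé (2007), On the efficiency of adaptive MCMC algorithms. Electr. Comm. Prob. **12**, 336–349.

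C. Andrieu and E. Moulines (2006), On the ergodicity properties of some adaptive MCMC algorithms. Ann. Appl. Prob. **16**, 1462–1505.

N.S. Bakhvalov (1959), On the approximate calculation of multiple integrals (in Russian). Vestnik Moskov. Univ. **4**, 3–18.

D.L. Burkholder (1988), Sharp inequalities for martingales and stochastic integrals. Astérisque **157–158**, 75–94.

S. Chen, J. Dick, and A.B. Owen (2011), Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. Ann. Stat. **39**, 673–701.

J. Dick, D. Rudolf, and H. Zhu (2016), Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo. Ann. Appl. Prob. **26**, 3178–3205.

Q. Ding and V. Anantharam (2026), True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532.

V. Doshi, J. Hu, and D.Y. Eun (2023), Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains. Proc. 40th Int. Conf. Machine Learning.

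R. Dwivedi, O.N. Feldheim, O. Gurel-Gurevich, and A. Ramdas (2019), The power of online thinning in reducing discrepancy. Prob. Theory Rel. Fields **174**, 103–131.

R. Dwivedi and L. Mackey (2024), Kernel thinning. J. Mach. Learn. Res. **25**.

A.E. Gelfand and D.K. Dey (1994), Bayesian model choice: asymptotics and exact calculations. J. Roy. Stat. Soc. B **56**, 501–514.

P.W. Glynn (1990), Likelihood ratio gradient estimation for stochastic systems. Comm. ACM **33(10)**, 75–84.

H. Haario, E. Saksman, and J. Tamminen (2001), An adaptive Metropolis algorithm. Bernoulli **7**, 223–242.

P. Hall and C.C. Heyde (1980), Martingale limit theory and its application. Academic Press, New York.

A.E. Holroyd and J. Propp (2010), Rotor walks and Markov chains. Contemp. Math. **520**, 105–126.

J. Hu, L. Chen, G. Kim, J. Choi, B. Han, and D.Y. Eun (2026), Score-repellent Monte Carlo: toward efficient non-Markovian sampler with constant memory in general state spaces. arXiv:2604.22948.

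P. Laitinen and M. Vihola (2024), An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

C.J. Oates, M. Girolami, and N. Chopin (2017), Control functionals for Monte Carlo integration. J. Roy. Stat. Soc. B **79**, 695–718.

G.O. Roberts and J.S. Rosenthal (2007), Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. J. Appl. Prob. **44**, 458–475.
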